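# Constrained Reinforcement Learning with Logarithmically Many Splits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discounted constrained Markov decision process with $k$ budgets has an optimal stationary policy that randomizes in at most $k$ states. We show that if the normalized costs may move by $\varepsilon$, the worst-case number is $\Theta(\min\{k,\varepsilon^{-2}\log(2+k\varepsilon^2)\})$, with no dependence on the state space, the action space or the horizon $H$. We then attain this number from samples. The main tool is an exact, model-free form of policy splitting: keeping the last action that a randomized policy takes at each state, in a suitable order, gives a deterministic stationary policy with the same expected occupation measure. The resulting two-stage procedure turns any stationary policy into one with the optimal order of splits, using $|\mathcal S|H+\tilde O(H^4\varepsilon^{-4}\log 2k)$ transitions. The first term does not depend on the accuracy, and it is optimal up to a constant.

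**Keywords:** constrained reinforcement learning, policy splitting, discrepancy, random spanning forests

## 1. Introduction

An advertiser who uses reinforcement learning (RL) seldom has only one budget. Spending may be capped by campaign, keyword group and region, and exposure by user segment. The resulting constrained Markov decision process (CMDP) can have thousands of constraints, and its optimal policy generally has to randomize. At each state where it does, users in the same situation are treated differently and a probability has to be calibrated. We ask how many such *split* states are needed, and whether a policy with that few can be found without learning the transition kernel.

With $k$ constraints, $k$ splits suffice (Ross (1989); Feinberg and Shwartz (1996); Altman (1999)). The recent Borel-space theory of López-Caro et al. (2026) likewise bounds the randomization by the number of active constraints, while uniformly absorbing atomless models need none (Feinberg and Piunovskiy (2019)). When the model is known, Feinberg and Rothblum (2012) split a stationary policy into a mixture of deterministic ones. In the model-free regime, Chen et al. (2020) use splitting to handle one budget, by learning two deterministic policies and mixing them. Their guarantee is asymptotic and assumes a unique optimum, and they raise the question of what to do when the learned policies differ in several states. Zhou et al. (2023) learn a policy with at most $k$ stochastic decisions under a separation assumption. Miryoosefi et al. (2019) and Cai et al. (2021) return mixtures of policies, which are not stationary. For finite models with $k\ge|\mathcal S|$, none of these bounds prevents randomization at every state.

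More is known for one-step problems. There, $O(\varepsilon^{-2}\log k)$ actions suffice (Althöfer (1994); Lipton and Young (1994)), discrepancy theory sharpens the logarithm (Spencer (1985); Reis and Rothvoss (2022)), and decisions at rare inputs can be fixed independently (Cotter et al. (2019)). These arguments do not carry over directly. A mixture of just two deterministic policies can correspond to a stationary policy that splits everywhere. Drawing one action per state independently can change the expected cost by a constant, because the drawn action is repeated on every return.

This paper overcomes both obstacles and proves the following.

- **The number of splits.** The worst-case number needed at accuracy $\varepsilon$ is $\Theta(\min\{k,\varepsilon^{-2}\log(2+k\varepsilon^2)\})$, with no loss of reward (Theorems 1 and 5). At fixed accuracy this is exponentially smaller than the classical bound.
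- **Splitting without a model.** Any stationary policy can be split exactly using at most $|\mathcal S|H$ transitions in expectation (Theorem 2). If no state is likely to be visited, a single sampled deterministic policy nearly preserves all the costs (Theorem 3).
- **Attaining the bound from samples.** The optimal order of splits can be reached at an additional cost that does not depend on $|\mathcal S|$ or $|\mathcal A|$ (Theorem 4). The term $|\mathcal S|H$ cannot be avoided (Theorem 6).

We borrow two techniques. One is sparsification by repeated partial coloring (Reis and Rothvoss (2020a,b)). The other is the sampling of spanning forests (Wilson (1996); Propp and Wilson (1998)), whose roots are known to represent the resolvent of a Markov chain (see Avena and Gaudillière (2018)).

Section 2 fixes notation. Section 3 bounds the number of splits, Section 4 develops model-free splitting, and Section 5 combines the two. Section 6 gives the lower bounds.

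## 2. Problem Setting

Let $\mathcal S$ and $\mathcal A$ be finite, with transition kernel $p(s,a,s')$, initial distribution $\rho$, discount factor $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. Taking action $a$ in state $s$ produces a random vector of *signals* in $[0,1]^{k+1}$, $k\geq1$, with means $c_0(s,a),\dots,c_k(s,a)$. Signal $0$ is the reward and the others are costs. For a stationary randomized policy $\pi$, put
$$J_j(\pi)=(1-\gamma)\,\mathbb E_{\rho,\pi}\sum_{t\ge0}\gamma^tc_j(s_t,a_t).$$
The CMDP is
$$\max_\pi J_0(\pi)\quad\text{s.t.}\quad J_j(\pi)\le B_j,\qquad j=1,\dots,k.\tag{1}$$
Stationary policies suffice for (1) (Altman (1999)), and all policies below are stationary. An error $\varepsilon$ in $J_j$ is an error $\varepsilon H$ in the unnormalized sum.

An *episode* is a trajectory that stops after each action, independently, with probability $1-\gamma$. Its length is geometric with mean $H$. The law $d^\pi$ of its last state-action pair is the normalized occupation measure, so $J_j(\pi)=\langle d^\pi,c_j\rangle$. We write $d^\pi_s$ when the episode starts at $s$. A *sample* is one simulated transition from a chosen pair, together with its signals. We can also draw from $\rho$.

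The number of splits of $\pi$ is
$$\operatorname{sp}(\pi)=\sum_s\big(|\{a:\pi(s,a)>0\}|-1\big).$$
It is at least the number of states at which $\pi$ randomizes. For $\varepsilon\in(0,1]$, define
$$L(k,\varepsilon)=\varepsilon^{-2}\log(2+k\varepsilon^2).$$

## 3. Approximate Splitting with a Reduced State Space

The linear program for (1) has one balance equation per state, so a policy with few splits has very few degrees of freedom relative to its number of variables. We correct this by observing the process only at its split states.

A *terminating model* consists of:

- a finite set $U$ and a finite set of pairs $E=\bigsqcup_{u\in U}E_u$, with every $|E_u|\ge2$;
- a sub-probability vector $\bar\rho$ on $U$ and a substochastic matrix $P(e,u)$;
- signals $0\le\bar c_j(e)\le w_e$, where $w_e=1-\sum_uP(e,u)$.

A *flow* is a vector $x\in\mathbb R_+^E$ satisfying
$$\sum_{e\in E_u}x_e=\bar\rho(u)+\sum_{e\in E}x_eP(e,u)\qquad\forall u\in U.\tag{2}$$
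Summing (2) over $u$ gives
$$\sum_ew_ex_e\le1.\tag{3}$$
This inequality is the reason the horizon will not enter the bound.

Every policy $\sigma$ has such a model, which we call its *reduced model*. Let $U$ be the states where $\sigma$ randomizes and $E$ the pairs it uses there, so that $\operatorname{sp}(\sigma)=|E|-|U|$. An *excursion* from $e$ starts with the pair $e$ and follows $\sigma$ until the episode stops or enters $U$ again. Let $P(e,u)$ be the probability that it enters at $u$. Let $\bar c_j(e)$ be the expectation of its last $j$-th signal times the indicator that it stops. Let $\bar\rho(u)$ be the probability that $u$ is the first state of $U$ in an episode. Finally, let $b_j$ be the contribution to $J_j$ of episodes that never visit $U$.

Suppose $\sigma'$ agrees with $\sigma$ outside $U$ and uses only pairs of $E$ on $U$. Its expected visit counts $x'$ form a flow, and
$$J_j(\sigma')=b_j+\langle x',\bar c_j\rangle.\tag{4}$$
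Conversely, a flow $x'$ defines such a policy. At $u$, choose among $E_u$ in proportion to $x'$, or choose one fixed pair if $x'$ vanishes on $E_u$. This policy has visit counts $x'$. Indeed, its state visit counts and the state totals of $x'$ both solve $\nu=\bar\rho+\nu P_{\sigma'}$, and the solution is unique because the rows of $P_{\sigma'}$ sum to at most $\gamma$. Since $|E_u|\ge2$,
$$\operatorname{sp}(\sigma')\le\operatorname{sp}(\sigma)-\tfrac12|\{e:x'_e=0\}|.\tag{5}$$

We use the following case of Theorem 6 of Reis and Rothvoss (2020b).

**Partial coloring theorem.** *There is an absolute constant $C_0$ with the following property. Let $K\subseteq\mathbb R^n$ be symmetric and convex with standard Gaussian measure at least $\exp(-n)$, and let $W$ be a subspace of dimension at least $n/4$. Then some $y\in C_0K\cap W\cap[-1,1]^n$ has at least $n/8$ coordinates in $\{-1,1\}$. Such a point can be found in randomized polynomial time.*

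**Lemma 1** *Let $x$ be a flow in a terminating model. Put $m=|E|-|U|$ and $\varphi(m)=\sqrt{\log(2+k/m)/m}$.*

*(a) If $m\ge8$, there is a flow $x'\le2x$ with at least $m/16$ zero coordinates such that $\langle x'-x,\bar c_0\rangle=0$ and $|\langle x'-x,\bar c_j\rangle|\le C_1\varphi(m)$ for all $j\geq 1$. Here $C_1$ is an absolute constant.*

*(b) If $m>k+1$, there is a flow $x'\le2x$ with at least $(m-k-1)/2$ zero coordinates such that $\langle x'-x,\bar c_j\rangle=0$ for all $j\geq0$.*

**Proof** We look for $x'_e=(1+y_e)x_e$ with $y\in[-1,1]^E$. This is a flow when $y$ satisfies $|U|$ homogeneous linear equations.

(a) Let $n=|E|$, so $|U|\le n/2$ and $n\ge m\ge8$. Call $e$ heavy if $w_ex_e>8/n$. By (3), fewer than $n/8$ pairs are heavy. Let $W$ be the subspace given by the $|U|$ equations, by $\sum_ey_ex_e\bar c_0(e)=0$, and by $y_e=0$ for heavy $e$. Then $\dim W\ge3n/8-1\ge n/4$.

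Let $v_j$ have entries $x_e\bar c_j(e)$, with the heavy entries replaced by zero. By (3), $\|v_j\|_2^2\le8/n$. Put $\alpha=1/(2+2k/n)$, $t=\sqrt{2\log(1/\alpha)}$ and
$$K=\{y:|\langle v_j,y\rangle|\le t\sqrt{8/n}\ \text{ for } j=1,\dots,k\}.$$
Each of these slabs has Gaussian measure at least $1-\exp(-t^2/2)=1-\alpha$. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák (1967)). Since $\alpha\le 1/2$, the measure of $K$ is at least $\exp(-2\alpha k)\ge\exp(-n)$.

Take $y$ from the partial coloring theorem. After replacing $y$ by $-y$ if necessary, at least $n/16$ of its coordinates equal $-1$. Each cost changes by at most $C_0t\sqrt{8/n}\le C_1\varphi(m)$.

(b) Let $W$ be given by the $|U|$ equations and by $\sum_ey_ex_e\bar c_j(e)=0$ for $j=0,\dots,k$. Any vertex of $W\cap[-1,1]^E$ has at least $\dim W\ge m-k-1$ coordinates in $\{-1,1\}$. Choose its sign so that at least half of them equal $-1$. ■

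**Theorem 1** *There is an absolute constant $C$ such that, for every CMDP, every policy $\pi$ and every $\varepsilon\in(0,1]$, some policy $\pi'$ satisfies*
$$\operatorname{sp}(\pi')\le\min\{k,\,C\,L(k,\varepsilon)\},\qquad J_0(\pi')\ge J_0(\pi),\qquad\max_{1\le j\le k}|J_j(\pi')-J_j(\pi)|\le\varepsilon.$$

**Proof** The bound $k$ is classical. Maximize the reward over the flows of the reduced model that have the same costs as $\pi$, and take an optimal vertex. On its support, the equations (2) at unvisited states are vacuous. The support therefore has size at most $k$ plus the number of visited states of $U$, which gives at most $k$ splits.

For the other bound, let $C=\max\{12,(64C_1)^2\}$ and $m_0=CL(k,\varepsilon)\ge8/\varepsilon^2$. While the current policy has more than $m_0$ splits, apply Lemma 1(a) to its visit counts in its own reduced model, and pass to the policy of the new flow. By (5), each step multiplies the number of splits by at most $31/32$. By (4), the reward never changes.

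Read backwards, the values of $m$ at which steps are taken are at least $m_0(32/31)^i$ for $i=0,1,\dots$. Since $\varphi(m)\le\varphi(m_0)\sqrt{m_0/m}$ for $m\ge m_0$, each cost changes in total by at most
$$C_1\varphi(m_0)\sum_{i\ge0}(31/32)^{i/2}\le64C_1\varphi(m_0)\le\varepsilon.\tag{6}$$
The last inequality uses $k/m_0\le k\varepsilon^2$. ■

Applied to a solution of (1), Theorem 1 gives at least the optimal reward with violations of at most $\varepsilon$. Exact feasibility follows if some policy meets every budget with slack $\zeta\ge\varepsilon$. In that case, first mix its occupation measure into the optimal one with weight $\varepsilon/\zeta$, which loses at most $\varepsilon/\zeta$ in reward. The argument also covers infinitely many constraints.

**Corollary 1** *Let $\mathcal C$ be a family of $[0,1]$-valued costs. Suppose that $\mathbb E\sup_{c\in\mathcal C}|\sum_{i\le n}g_ic(z_i)|\le G\sqrt n$ for all $n$ and all pairs $z_1,\dots,z_n$, where the $g_i$ are independent standard Gaussians. Then Theorem 1 holds for all $c\in\mathcal C$ simultaneously with $O(1+G^2/\varepsilon^2)$ splits.*

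**Proof** In Lemma 1(a), let $K$ be the set of $y$ with $\sup_c|\sum_ey_ex_e\bar c(e)|\le16G/\sqrt n$, where the sum omits the heavy pairs. We have $\bar c(e)=w_e\,\mathbb Ec(z_e)$, where $z_e$ is the last pair of an excursion from $e$ conditioned to stop. Since $w_ex_e\le8/n$, Jensen's inequality and the contraction principle bound the Gaussian mean of the supremum by $8G/\sqrt n$. Thus $K$ has measure at least $1/2$. Each step now has error $O(G/\sqrt m)$, and these errors sum as in (6). ■

For example, $O(v/\varepsilon^2)$ splits preserve the occupation of every set in a class of VC dimension $v\geq1$, since then $G=O(\sqrt v)$.

## 4. Policy Splitting and Last-Action Sampling

The construction above uses the transition kernel. We now split a policy using only its trajectories.

Add a symbol $\dagger$ for the end of an episode. An *arrow* out of $s$ is either $(a,s')$, with weight $\gamma\pi(s,a)p(s,a,s')$, or $(a,\dagger)$, with weight $(1-\gamma)\pi(s,a)$. A *forest* $F$ gives each state one arrow, in such a way that following the arrows always leads to $\dagger$. We write $\operatorname{root}_F(s)$ for the last state-action pair on the path from $s$. The *forest law of $\pi$* gives each forest a probability proportional to the product of its weights.

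> **Algorithm 1** Last-Action Splitting
>
> **Input:** sampling access to $\pi$. **Initialize:** $D\leftarrow\emptyset$.
>
> **For** each state $s$ in turn, if $s\notin D$:
> 1. Run $\pi$ from $s$ until the episode stops or enters $D$. At each visited state, remember only the last arrow used.
> 2. Follow the remembered arrows from $s$ until reaching $D$ or $\dagger$. Make the arrows on this path permanent, add its states to $D$, and forget the other arrows of this run.
>
> **Output:** the deterministic policy $f$ formed by the actions on the permanent arrows.

This is Wilson's algorithm on a graph whose edges are labeled by actions. By the theorem of Wilson (1996), the permanent arrows have the forest law, whatever the order of the starting states.

**Theorem 2** *Algorithm 1 uses at most $|\mathcal S|H$ samples in expectation, and its output satisfies*
$$\mathbb E\,d^f_s=d^\pi_s\qquad\forall s\in\mathcal S.$$

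**Proof** There are at most $|\mathcal S|$ runs, each of expected length at most $H$.

Under the forest law of any policy $\sigma$, the pair $\operatorname{root}_F(s)$ has law $d^\sigma_s$. To see this, generate $F$ with $s$ as the first starting state. The first run is then a complete episode. Along the path of remembered arrows, the times at which the arrows were used increase, so the path ends with the last pair of the episode.

Now let $F$ have the forest law of $\pi$, and let $f$ be its actions. The weight of $F$ is $\prod_s\pi(s,f(s))$ times its weight under the deterministic policy $f$. Conditionally on $f$, therefore, $F$ has the forest law of $f$, and
$$d^f_s=\mathbb P(\operatorname{root}_F(s)=\cdot\mid f).\tag{7}$$
Taking expectations gives $d^\pi_s$. ■

The splitting in Theorem 2 has no estimation error. It holds for all rewards, costs and initial distributions at once, and it never observes a signal. Our next result says when a single draw of $f$ is enough. Let $h_s$ be the probability that an episode of $\pi$ from $\rho$ visits $s$, and let $h=\max_sh_s$.

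**Theorem 3** *For every $c:\mathcal S\times\mathcal A\to[0,1]$ and every even $q\ge2$, the output of Algorithm 1 satisfies*
$$\big(\mathbb E\,\langle d^f-d^\pi,c\rangle^q\big)^{1/q}\le4\sqrt{qHh}.$$
*Consequently, for $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\max_{0\le j\le k}|J_j(f)-J_j(\pi)|\le11\sqrt{Hh\,\big(2+\log((k+1)/\delta)\big)}.$$

**Proof** Let $\mu=\langle d^\pi,c\rangle$ and $Y=\sum_s\rho(s)c(\operatorname{root}_F(s))-\mu$. By (7), $\langle d^f-d^\pi,c\rangle=\mathbb E[Y\mid f]$. By Jensen's inequality it suffices to bound
$$\mathbb EY^q=\mathbb E\prod_{i=1}^q\big(c(\operatorname{root}_F(s_i))-\mu\big),$$
where $s_1,\dots,s_q$ are drawn from $\rho$, independently of each other and of $F$.

Generate $F$ by processing $s_1,\dots,s_q$ first. For the run from $s_i$, use an initial part of a complete episode $\omega_i$ started there. The $\omega_i$ are then independent episodes from $\rho$.

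For $I\subseteq[q]$, carry out this process with only the episodes indexed by $I$, in increasing order. Let $\Phi(I)$ be the resulting product of $c(\operatorname{root}(s_i))-\mu$ over $i\in I$, with $\Phi(\emptyset)=1$. Then $\mathbb EY^q=\mathbb E\Phi([q])$. Also, $g_i=\Phi(\{i\})$ depends only on $\omega_i$ and has mean zero. Define
$$\Psi=\sum_{I\subseteq[q]}(-1)^{q-|I|}\,\Phi(I)\prod_{i\notin I}g_i.$$
By independence, every term with $I\ne[q]$ has mean zero. Hence $\mathbb E\Psi=\mathbb EY^q$, and clearly $|\Psi|\le2^q$.

Join two indices by an edge when their episodes share a state. If $i$ is isolated, its run neither interrupts another run nor is interrupted by one. Then $\Phi(I\cup\{i\})=g_i\Phi(I)$ for every $I\not\ni i$, and the terms of $\Psi$ cancel in pairs. Thus
$$\mathbb EY^q\le2^q\,\mathbb P(\text{no index is isolated}).$$

If no index is isolated, there is a set $I$ of size $q/2$ such that every index outside $I$ has a neighbor in $I$. To obtain one, two-color a spanning forest of the graph and enlarge the smaller color class.

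Fix a set $I$ of size $q/2$ and condition on its episodes, of total length $\ell$. Each remaining episode meets them with probability at most $\ell h$, independently. Since $\ell$ is a sum of $q/2$ independent geometric variables of mean $H$,
$$\mathbb E\ell^{q/2}\le\mathbb E\big[\ell(\ell+1)\cdots(\ell+\tfrac q2-1)\big]=H^{q/2}\,\tfrac q2\big(\tfrac q2+1\big)\cdots(q-1)\le(qH)^{q/2}.$$
A union bound over $I$ gives $\mathbb EY^q\le4^q(qHh)^{q/2}$.

By Markov's inequality, a deviation above $11\sqrt{qHh}$ has probability at most $\exp(-q)$. Take the smallest even $q\ge\log((k+1)/\delta)$ and a union bound over $j$. ■

Theorem 3 is a finite, quantitative counterpart of purification in atomless models. Its hypothesis concerns only $\pi$. Other policies may concentrate on a few states, and no mixing assumption is made.

## 5. Discussion and Implementation

Three issues stand between these theorems and a procedure that works from data.

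1. What should be done at frequently visited states, where Theorem 3 gives nothing?
2. Can Lemma 1 be applied when the reduced model is unknown?
3. What remains possible when episodes cannot be restarted at chosen states?

Fix $\varepsilon,\delta\in(0,1)$ and put
$$\Lambda=2+\log\frac{3(k+1)}\delta,\qquad\tau=\frac{\varepsilon^2}{33^2H^2\Lambda},\qquad m_1=\frac2\tau,\qquad m_0=CL(k,\varepsilon/3).$$

**State Copying.** For the first issue, we divide each frequent state into several rare copies.

> **Algorithm 2** Copy and Split
>
> 1. Run $n_0=\lceil(8/\tau)\log(3/(\tau\delta))\rceil$ episodes of $\pi$. Let $N_s$ be the number that end at $s$, and set $M_s=\max\{1,\lceil2N_s/(n_0\tau)\rceil\}$.
> 2. Form the MDP with states $(s,i)$, $1\le i\le M_s$, in which $i$ is drawn uniformly and afresh on each visit to $s$. Run Algorithm 1 for $\pi$ in this MDP to obtain $f$.
>
> **Output:** $\sigma(s,a)=|\{i:f(s,i)=a\}|/M_s$.

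**Proposition 1** *Algorithm 2 uses at most $(|\mathcal S|+m_1+n_0)H$ samples in expectation, and $\operatorname{sp}(\sigma)\le m_1$. With probability at least $1-2\delta/3$, we have $|J_j(\sigma)-J_j(\pi)|\le\varepsilon/3$ for all $j$.*

**Proof** We have $\sum_s(M_s-1)\le2/\tau=m_1$, which gives the first two claims.

Let $d^\pi(s)=\sum_ad^\pi(s,a)$. Fewer than $1/\tau$ states have $d^\pi(s)>\tau$. For each of them, the Chernoff bound gives $N_s\ge n_0d^\pi(s)/2$ except with probability $\exp(-n_0\tau/8)\le\tau\delta/3$. So with probability at least $1-\delta/3$, every state satisfies $d^\pi(s)/M_s\le\tau$.

On this event, each copy is visited at most $H\tau$ times in expectation, so $h\le H\tau$ in the new MDP. Theorem 3, with failure probability $\delta/3$, bounds the error by $11\sqrt{H^2\tau\Lambda}=\varepsilon/3$. Finally, $f$ and $\sigma$ induce the same law on the original states and actions. ■

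**Empirical Flow Reduction.** The number $m_1$ exceeds our target by a factor of at least order $H^2$, but it does not depend on $|\mathcal S|$ or $|\mathcal A|$. We can therefore afford to estimate the reduced model.

From $n$ episodes of $\sigma$, let $N_e$ count the excursions from $e$, and put $\hat x_e=N_e/n$. Estimate $\bar\rho$ and $b_j$ by averages $\hat\rho,\hat b_j$ over episodes. Estimate $P(e,\cdot)$ and $\bar c_j(e)$ by averages $\hat P(e,\cdot),\hat c_j(e)$ over the excursions from $e$, using zero if there are none. These estimates form a terminating model. Counting the arrivals at each state and the departures from it shows that $\hat x$ is exactly a flow of this model. Put
$$T=\lceil32\log m_1\rceil+1,\qquad\eta=\frac\varepsilon{6T},\qquad n=\Big\lceil\frac{8H}{\eta^2}\Big(3m_1+\log\frac{15(k+1)T}\delta\Big)\Big\rceil.$$

> **Algorithm 3** Empirical Flow Reduction
>
> **Input:** the output $\sigma$ of Algorithm 2.
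>
> **While** $\operatorname{sp}(\sigma)>\min\{k+1,m_0\}$:
> 1. Run $n$ new episodes of $\sigma$, and form the empirical model and its flow $\hat x$.
> 2. Apply Lemma 1(a) to $\hat x$ if $m_0<k+1$, and Lemma 1(b) otherwise.
> 3. Replace $\sigma$ by the policy of the resulting flow.
>
> **Output:** $\sigma$.

**Theorem 4** *For any policy $\pi$, Algorithms 2 and 3 return a policy $\sigma$ with*
$$\operatorname{sp}(\sigma)\le\min\{k+1,\;C\,L(k,\varepsilon/3)\}.$$
*With probability at least $1-\delta$, it satisfies $\max_{0\le j\le k}|J_j(\sigma)-J_j(\pi)|\le\varepsilon$. The expected number of samples is at most*
$$|\mathcal S|H+\tilde O\big(H^4\varepsilon^{-4}\log2k\big),$$
*where $\tilde O$ hides powers of $\log(H\Lambda/(\varepsilon\delta))$.*

**Proof** By (5), a round of type (a) multiplies $\operatorname{sp}(\sigma)$ by at most $31/32$. A round of type (b) multiplies $\operatorname{sp}(\sigma)-k-1$ by at most $3/4$. There are therefore at most $T$ rounds, and they use at most $TnH$ samples in expectation. Together with Proposition 1, this gives the bounds on splits and samples.

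Fix a round, condition on the earlier ones, and write $\hat J_j(x)=\hat b_j+\langle x,\hat c_j\rangle$. We claim that with probability at least $1-\delta/(3T)$,
$$|\hat J_j(\hat x)-J_j(\sigma)|\le\eta\qquad\text{and}\qquad|\hat J_j(x')-J_j(\sigma')|\le\eta\tag{8}$$
for all $j$ and all flows $x'\le2\hat x$ of the empirical model, where $\sigma'$ is the policy of $x'$.

The quantity $\hat J_j(\hat x)$ is the average of the last $j$-th signal over the episodes. By Hoeffding's inequality, the first bound in (8) fails for some $j$ with probability at most $2(k+1)\exp(-2n\eta^2)$.

For the second bound, given $V\in[0,1]^U$, define
$$Q_V(e)=\bar c_j(e)+\sum_uP(e,u)V(u),\qquad\hat Q_V(e)=\hat c_j(e)+\sum_u\hat P(e,u)V(u).$$
For $\theta\in[0,2]^E$, define
$$Z_j(\theta,V)=\hat b_j-b_j+\langle\hat\rho-\bar\rho,V\rangle+\sum_e\theta_e\hat x_e\big(\hat Q_V(e)-Q_V(e)\big).$$

Write $x'_e=\theta_e\hat x_e$, and let $V(u)=\langle d^{\sigma'}_u,c_j\rangle$ be the true value of $\sigma'$. The Bellman equation gives $\sum_{e\in E_u}x'_eQ_V(e)=V(u)\sum_{e\in E_u}x'_e$. Multiplying the empirical equations (2) by $V(u)$ and summing, we get
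$$\sum_ex'_eQ_V(e)=\langle\hat\rho,V\rangle+\sum_ex'_e\big(\hat Q_V(e)-\hat c_j(e)\big).$$
Since $J_j(\sigma')=b_j+\langle\bar\rho,V\rangle$, it follows that $\hat J_j(x')-J_j(\sigma')=Z_j(\theta,V)$.

The function $Z_j$ is affine in each of $\theta$ and $V$ separately. Its absolute value is thus maximized at one of $2^{|E|+|U|}\le8^{m_1}$ vertices. At a fixed vertex, $nZ_j$ is a sum of martingale differences. There is one for the initial part of each episode and one for each excursion, and each has conditional range of length at most $2$.

The total length of the episodes exceeds $\lceil2nH\rceil$ with probability at most $\exp(-n/4)$, by the Chernoff bound. Otherwise there are at most $4nH$ differences. Apply the Azuma–Hoeffding inequality to the first $\lfloor4nH\rfloor$ of them, padding with zeros. Their sum exceeds $n\eta$ in absolute value with probability at most $2\exp(-n\eta^2/(8H))$. Altogether, (8) fails with probability at most
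$$5(k+1)\,8^{m_1}\exp\big(-n\eta^2/(8H)\big)\le\delta/(3T).$$

When (8) holds, the round changes each $J_j$ by at most $2\eta$ plus the error in Lemma 1. Over all rounds, the former terms sum to at most $\varepsilon/3$. So do the latter, by (6). Proposition 1 accounts for the remaining $\varepsilon/3$ of error and $2\delta/3$ of probability. ■

Theorem 4 can follow any learner that returns a stationary policy. This includes the mixture of Chen et al. (2020), however many states its two components differ in. If the input meets its budgets with slack $\varepsilon$, the output is exactly feasible with probability at least $1-\delta$.

**Logged Episodes.** Only Algorithm 1 restarts at chosen states. Its output can also be read from an ordinary log, without knowing $\pi$. For models in which no state repeats, the coupling below is essentially that of Rajaraman et al. (2020).

**Proposition 2** *Discard the states that $\pi$ cannot reach, and let $\omega_1,\omega_2,\dots$ be independent episodes of $\pi$ from $\rho$. Let $f(s)$ be the last action taken at $s$ in the first episode that visits $s$. Then $f$ has the same law as the output of Algorithm 1. Moreover, if $n\ge3$ and $f_n$ is any deterministic policy agreeing with $f$ on the states seen in the first $n$ episodes, then*
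$$\mathbb E\|d^{f_n}-d^f\|_{\rm TV}\le|\mathcal S|\frac{\log n}n.$$

**Proof** Let $\dagger$ lead to a state drawn from $\rho$, which makes the chain irreducible. Maintain a spanning tree of arrows directed towards the current position. At each move, add the arrow used and delete the arrow out of the new position. The product of the arrow weights is an invariant measure for this tree-valued chain (Anantharam and Tsoucas (1989)).

Observe the chain only at its visits to $\dagger$. It follows that the forest law is preserved when an independent episode overwrites the arrow of each visited state with the last arrow used there. Start from an independent forest with this law, and overwrite by $\omega_n,\dots,\omega_1$, in that order. The result has the forest law for every $n$, and its actions equal $f$ once all states have been seen. Letting $n\to\infty$ proves the first claim.

For the second claim, let $q_s$ be the conditional probability, given the log, that $s$ is the first unseen state in a new episode under $f$. Episodes under $f$ and $f_n$ can be coupled until that moment, so $\|d^{f_n}-d^f\|_{\rm TV}\le\sum_sq_s$. Since $q_s=0$ unless $s$ is unseen, $\mathbb Eq_s\le(1-h_s)^n$.

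Next, modify the model so that episodes always stop after their first action at $s$. Cut the logged episodes accordingly and build $f^{(s)}$ from them. The first claim and Theorem 2 hold in this model with the same proofs. Visiting $s$ now means ending at $s$, so the probability that $f^{(s)}$ visits $s$ has mean $h_s$. If $s$ is unseen, $f^{(s)}$ agrees with $f$ on the seen states, and this probability is at least $q_s$. Hence
$$\mathbb Eq_s\le\min\{h_s,(1-h_s)^n\}\le(\log n)/n.$$
Summing over $s$ completes the proof. ■

## 6. Worst-Case Environments

### 6.1. The Number of Splits

**Theorem 5** *There are absolute constants $c,\varepsilon_0,k_0>0$ with the following property. For all $k\ge k_0$ and $0<\varepsilon\le\varepsilon_0$, there is a feasible CMDP with two actions and $k$ constraints in which every policy with $\max_{j\geq1}(J_j-B_j)\le\varepsilon$ randomizes in at least $c\min\{k,L(k,\varepsilon)\}$ states.*

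**Proof** By Schechtman (1981), there are an absolute constant $\kappa\in(0,1]$ and an absolute integer $R$ such that, for each $n$, some list $\mathcal Z$ of $Rn$ vectors in $\{-1,1\}^n$ satisfies
$$\frac1{Rn}\sum_{z\in\mathcal Z}|\langle z,v\rangle|\ge\kappa\|v\|_2\qquad\forall v\in\mathbb R^n.\tag{9}$$
Put
$$n=\Big\lfloor\min\Big\{\frac{\kappa^2}{100\varepsilon^2},\frac k{2R}\Big\}\Big\rfloor,\qquad b=\Big\lfloor\log_2\frac k{Rn}\Big\rfloor\ge1,\qquad N=nb.$$
Choose $\varepsilon_0$ and $k_0$ so that $n\ge4$.

The states form a tree with at most two children per node and $N$ absorbing leaves, all at the same depth $D$. The process starts at the root, each action moves deterministically to a child, and $\gamma^D\ge1/2$. Index the leaves by $(i,l)\in[n]\times[b]$. For each $z\in\mathcal Z$ and $\xi\in\{-1,1\}^b$, define a cost equal to $(1+z_i\xi_l)/2$ at leaf $(i,l)$ and zero at internal nodes. This gives $Rn2^b\le k$ costs, and we repeat some to reach $k$. The budgets are the costs of a policy that reaches a uniformly random leaf.

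A policy that randomizes in $m$ states reaches at most $m+1$ leaves. Suppose $m+1\le N/2$. Let $v$ be its leaf distribution minus the uniform one, with columns $v_1,\dots,v_b\in\mathbb R^n$. If column $l$ has $t_l$ unreached leaves, then $\|v_l\|_2\ge\sqrt{t_l}/N\ge t_l/(N\sqrt n)$. Hence $\sum_l\|v_l\|_2\ge1/(2\sqrt n)$.

By (9), some $z$ has $\sum_l|\langle z,v_l\rangle|\ge\kappa/(2\sqrt n)$. Take $\xi_l$ to be the sign of $\langle z,v_l\rangle$. The corresponding budget is exceeded by at least $\kappa/(8\sqrt n)>\varepsilon$. Every policy within $\varepsilon$ of the budgets therefore has $m>N/2-1\ge N/4$.

If the minimum defining $n$ is its second term, then $N\ge k/(4R)$. Otherwise $n\ge\kappa^2/(200\varepsilon^2)$ and $k/(Rn)\ge\max\{2,k\varepsilon^2/R\}$, so $N=\Omega(L(k,\varepsilon))$. ■

Replacing the tree by one state with $N$ actions gives the same bound on $\operatorname{sp}$ for every discount factor.

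### 6.2. The Number of Samples

Let $H\ge19$ and $\beta=18/(H-1)$. Take states $1,\dots,n$ with cost one, a sink with cost zero, and $\rho$ uniform on $1,\dots,n$. Each state $i$ has two actions. An unknown one of them, $\theta_i$, stays at $i$ with certainty. The other moves to the sink with probability $\beta$ and otherwise stays.

A policy that leaves $i$ with probability $u$ per step has cost $1/(1+u(H-1))$ from $i$. The uniform policy $\pi$ therefore has cost $1/10$. Drawing an action independently from $\pi$ at each state gives expected cost above $1/2$. Algorithm 1 chooses $\theta_i$ with probability $1/20$, for an expected cost of $\frac1{20}+\frac{19}{20}\cdot\frac1{19}=\frac1{10}$.

**Theorem 6** *Consider an algorithm that knows everything about this environment except $\theta$, and returns a policy $\sigma$ that randomizes in at most $n/10$ states. Suppose that for every $\theta$, either $\mathbb EJ_1(\sigma)=J_1(\pi)$ or $\mathbb P(J_1(\sigma)\le J_1(\pi)+0.1)\ge0.9$. Then for some $\theta$ it uses more than $n(H-1)/1080$ samples in expectation.*

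**Proof** Either condition gives $\mathbb EJ_1(\sigma)\le0.28$. Draw $\theta$ uniformly, and suppose the expected number of samples is $Q\le n/(60\beta)=n(H-1)/1080$.

Let $G_i$ be the event that state $i$ is sampled at most $1/(5\beta)$ times, no exit from $i$ is observed, and the algorithm returns a policy that is deterministic at $i$. Markov's inequality, the bound $\beta Q$ on the expected number of exits, and the limit on randomization give
$$\sum_i\mathbb P(G_i^c)\le5\beta Q+\beta Q+n/10\le n/5.$$

Fix $i$, and let $\mathbb P_0$ be the law obtained when both actions at $i$ stay with certainty. For either value of $\theta_i$, the likelihood ratio of a transcript in $G_i$ against $\mathbb P_0$ is $(1-\beta)^t$ for an integer $t\le1/(5\beta)$. This ratio lies in $[4/5,1]$. Averaging over the two values of $\theta_i$,
$$\mathbb P\big(G_i,\ \sigma(i)=\theta_i\big)\ge\tfrac25\,\mathbb P_0(G_i)\ge\tfrac25\,\mathbb P(G_i).$$
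The cost from $i$ is one when $\sigma(i)=\theta_i$. Hence $\mathbb EJ_1(\sigma)\ge\frac25\cdot\frac45=0.32$, a contradiction. ■

The term $|\mathcal S|H$ in Theorems 2 and 4 is thus optimal up to a constant, even for one constraint and constant accuracy.

## 7. Conclusion

We have determined, up to absolute constants, how many splits a CMDP can require at a given accuracy. The number grows logarithmically with the number of constraints and does not depend on the horizon. Splitting can be carried out exactly from trajectories, and the optimal order of splits can be reached with $H$ samples per state plus a term independent of the state and action spaces.

Two questions remain open here. We do not know whether the additive term $\tilde O(H^4\varepsilon^{-4}\log2k)$ in Theorem 4 can be made proportional to $\varepsilon^{-2}$. We also do not know whether a different choice of deterministic policy can remove the factor $H$ from Theorem 3.
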